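# THE PRICE OF VECTOR FEEDBACK IN TIME-VARYING ZERO-SUM GAMES: A TIGHT $n^{2/5}$ LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the payoff matrix of a zero-sum game drifts with second-order variation $V_T$, players who observe the whole matrix can keep their average dynamic Nash equilibrium (NE) regret at order $\sqrt{V_T/T}$. Under vector feedback, the known upper and lower bounds disagree both in the exponent of $V_T$ and in the number of actions. We determine the rate in all parameters for deterministic learners who may share their feedback. In $m\times n$ games it is

$$\widetilde\Theta\Big(\min\big\{m,\;n,\;\sqrt{T/V_T}\big\}^{2/5}\sqrt{V_T/T}\Big).$$

In a slowly varying $n\times n$ game, vector feedback therefore costs a factor $n^{2/5}$, up to logarithms. The upper bound holds even when errors of opposite sign are not allowed to cancel. The lower bound holds against unlimited computation and also applies to the duality gap.

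## 1 INTRODUCTION

A player in a repeated zero-sum game usually does not see the payoff matrix. She sees what each of her actions would have earned against the opponent's current strategy. If the game is fixed, the difference is temporary, because the matrix can be read one column at a time. If the game changes, the first column is out of date before the last one has been read.

Zhang et al. (2022) proposed dynamic NE regret to measure performance in this setting. Anonymous (2026) showed that it is controlled by the payoff variation

$$V_T:=\sum_{t=2}^T\|A_t-A_{t-1}\|_{\max}^2$$

alone. With full-matrix feedback, they found the optimal average regret to be $\Theta(\sqrt{V_T/T})$. With vector feedback, they proved an upper bound of order $\sqrt{m+n}\,(V_T/T)^{1/4}$ and left the gap open. Their lower bound uses $2\times2$ games and does not distinguish the two kinds of feedback. We take up the resulting question:

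> *How much is lost by observing payoff vectors instead of payoff matrices, and how does the loss grow with the size of the game?*

### 1.1 Our results

Define the *effective dimension* $d:=\min\{m,n,\sqrt{T/V_T}\}$. We show that the loss is a factor $d^{2/5}$.

**Theorem 1.1** (Informal; formal version in Theorem 3.2). *Two deterministic learners who share their vector feedback can achieve*

$$\frac{\text{DynNE-Reg}_{[T]}}{T}\le\widetilde O\big(d^{2/5}\sqrt{V_T/T}\big).$$

For fixed $m$ and $n$, this is the full-information rate up to logarithms. It is never worse than $\widetilde O((V_T/T)^{3/10})$.

The exponent comes from two time scales. Suppose the entries move by $\sigma$ per round. Reading all $n$ columns gives a model with error $n\sigma$. We show that $\widetilde O(k)$ further queries shrink the effect of this error by a factor $k^{3/2}$, while the game moves by another $\widetilde O(k\sigma)$. The sum $n\sigma k^{-3/2}+k\sigma$ is smallest at $k\approx n^{2/5}$. Our second result shows that this balance cannot be improved.

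**Theorem 1.2** (Informal; formal version in Theorem 3.3). *For every pair of deterministic learners, there is a time-varying game on which*

$$\frac{\text{DynNE-Reg}_{[T]}}{T}\ge\widetilde\Omega\big(d^{2/5}\sqrt{V_T/T}\big).$$

The construction hides about $d^{3/5}$ hard linear systems in one bounded matrix with only $O(d)$ actions. Each system is invisible until the environment selects it, even to learners who probe all actions at once.

**Scope.** Our algorithm uses communication between the players, which the algorithm of Anonymous (2026) does not. Like theirs, it is given an upper bound on $V_T$. Our lower bound holds with or without communication, but it does not cover randomized learners.

### 1.2 Related work

Learning in time-varying games has been studied by Cardoso et al. (2019), Zhang et al. (2022), Anagnostides et al. (2023), Duvocelle et al. (2023) and Hadiji et al. (2024). The tracking guarantees in these works involve further quantities, such as the path length of the equilibria. The closest work is Anonymous (2026), from which we take the idea of periodically probing pure actions.

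For a fixed game, $\widetilde\Theta(\epsilon^{-2/3})$ matrix-vector products are necessary and sufficient to find an $\epsilon$-equilibrium. The upper bound is due to Karmarkar et al. (2026). The lower bound is due to Kornowski & Shamir (2025) for deterministic algorithms, and Wu & Fang (2026) treat randomized ones.

Our solver follows the "smooth-until-proven-guilty" form of mirror prox (Nemirovski, 2004) and the adaptive step sizes of Karmarkar et al. (2025; 2026). We need a version that starts from a partly corrupted model and tolerates noisy answers, so we give a self-contained analysis. Each hard system in our lower bound is a variant of the chain of Kornowski and Shamir. The new step there is to conceal many chains in a game whose size is nearly linear in their total length.

## 2 PRELIMINARIES

**Notation.** We write $\Delta_n$ for the simplex, $e_j$ for a coordinate vector, and $\|A\|_{\max}=\max_{ij}|A_{ij}|$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log(mnT)$. The value $v(A)=\min_x\max_yx^\top Ay$ is 1-Lipschitz in $\|\cdot\|_{\max}$. The duality gap of $(x,y)$ is $\max_j(A^\top x)_j-\min_i(Ay)_i$.

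**Time-varying zero-sum games.** Let $A_1,\dots,A_T\in[-1,1]^{m\times n}$. In round $t$, the learners choose $x_t\in\Delta_m$ and $y_t\in\Delta_n$ and then receive the *vector feedback* $A_ty_t$ and $A_t^\top x_t$. A *deterministic pair of learners* chooses $(x_t,y_t)$ as a function of all earlier feedback of both players. Define

$$\text{DynNE-Reg}_{[T]}=\Big|\sum_{t=1}^T\big(x_t^\top A_ty_t-v(A_t)\big)\Big|,\qquad \text{Abs-Reg}_{[T]}=\sum_{t=1}^T\big|x_t^\top A_ty_t-v(A_t)\big|.$$

Let $\text{Dual-Gap}_{[T]}$ be the sum of the duality gaps. Both the payoff and the value lie between $\min_i(A_ty_t)_i$ and $\max_j(A_t^\top x_t)_j$. Hence

$$\text{DynNE-Reg}_{[T]}\le\text{Abs-Reg}_{[T]}\le\text{Dual-Gap}_{[T]}.\tag{1}$$

**Payoff variation.** Let $\delta_t=\|A_t-A_{t-1}\|_{\max}$, with $\delta_1=0$. Throughout, $m,n\ge2$ and $V\in[1/T,T]$ is a known bound on $V_T=\sum_t\delta_t^2$. We set

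$$\sigma=\sqrt{V/T},\qquad d=\min\{m,n,1/\sigma\}.$$

## 3 INFORMATION-THEORETIC BOUNDS

### 3.1 Information-theoretic upper bound

We first solve a fixed game with the help of an imperfect model. The accuracy depends on the error of the model and not on the size of the payoffs.

**Proposition 3.1.** *Let polytopes $\mathcal X\subseteq\Delta_m$ and $\mathcal Y\subseteq\Delta_n$, a real matrix $M$, an integer $k\ge1$ and a scale $r>0$ be given. Put $L=\lceil10\log(4mn)\rceil$. Suppose an unknown real matrix $B$ satisfies the following.*

- *(a) $B=M+R+E$, where $\|R\|_{\max}\le r$ and each row of $E$ has Euclidean norm at most $r\sqrt k$.*
- *(b) A query $(x,y)\in\mathcal X\times\mathcal Y$ returns $By$ and $B^\top x$ with $\ell_\infty$ error at most $rk^{-3/2}$.*
- *(c) A column request returns that column of $B$ with $\ell_\infty$ error at most $r$.*

*Then a deterministic algorithm, using $O(Lk)$ queries and requests, finds $(x',y')\in\mathcal X\times\mathcal Y$ with*

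$$\max_{y\in\mathcal Y}x'^\top By-\min_{x\in\mathcal X}x^\top By'=O\big(\sqrt L\,r\,k^{-3/2}\big).$$

*The bound on the number of queries and requests holds even if (a)–(c) fail.*

*Proof sketch.* Run entropic mirror prox, using a model of $B$ to predict each step. A failed prediction brings the model closer to $B$ in a Frobenius norm weighted by the largest probability each action has received. To keep the total weight at $O(L)$, we charge an action one unit of loss whenever its record probability doubles. A comparator pays only $O(L)$ for these charges, while the iterates pay in proportion to the weight they create. The complete proof is in Appendix A.1. □

Assume $n\le m$, exchanging the players if necessary. Algorithm 1 maintains an approximate equilibrium $(\hat x,\hat y)$, called the *incumbent*.

**Algorithm 1** (details in Appendix A.2)

Set $N=\min\{n,\lceil1/\sigma\rceil\}$ and $k=\lceil N^{2/5}\rceil$. Divide time into *epochs* of $\widetilde O(k)$ rounds. In each epoch:

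1. Play the incumbent and record its feedback.
2. If $N=n$, probe the next $k$ columns by mixing each into $\hat y$ with a small weight.
3. Apply Proposition 3.1 at $O(\log T)$ scales, using the last complete set of probes as the model.
4. Test the resulting strategies and keep the best as the new incumbent.

**Theorem 3.2.** *On every sequence with $V_T\le V$, Algorithm 1 satisfies*

$$\frac{\text{DynNE-Reg}_{[T]}}T\le\frac{\text{Abs-Reg}_{[T]}}T\le\widetilde O\big(d^{2/5}\sqrt{V/T}\big).$$

*Proof sketch.* Every query is a round of play, so its payoff must be close to the value. We restrict the solver to strategies that perform well against the incumbent. These can be queried cheaply, and the minimax theorem turns a solution of the restricted game into a solution of the full game.

A column that performs badly can only be probed with a small weight, so it is measured poorly. It also has small probability in every optimal strategy, and a rescaling makes these two effects cancel. A burst of variation may corrupt a few probes, which is what the term $E$ in Proposition 3.1 allows for. The complete proof is in Appendix A.2. □

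### 3.2 Information-theoretic lower bound

**Theorem 3.3.** *For every deterministic pair of learners there is a sequence with $\delta_t\le\sigma$ for all $t$, and hence $V_T\le V$, on which*

$$\frac{\text{DynNE-Reg}_{[T]}}T\ge\Omega\Big(\frac{d^{2/5}}{\log^{5/2}(2d)}\sqrt{V/T}\Big).$$

*By (1), the same bound holds for the average duality gap.*

*Proof sketch.* We build two sequences with identical feedback and different values. Each epoch of $k\approx d^{2/5}$ rounds poses a new linear system. It is solvable in the first sequence and unsolvable in the second.

To keep the entries bounded, each system must live mainly on its own $O(k)$ actions. The learners may have probed these actions far more than $k$ times already. We cancel those probes by extending the system onto a set of sacrificed actions. A determinant argument shows that each query forces only $O(\log d)$ sacrifices on average. The complete proof is in Appendix A.3. □

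**Corollary 3.4.** *For all $m,n\ge2$ and $1/T\le V\le T$, the minimax values of $\text{DynNE-Reg}_{[T]}$ and $\text{Abs-Reg}_{[T]}$ over deterministic pairs of learners are both*

$$\widetilde\Theta\Big(\min\big\{m,n,\sqrt{T/V}\big\}^{2/5}\sqrt{TV}\Big).$$

## 4 COMPUTATION AND STABILITY

Algorithm 1 solves polynomially many explicit convex programs, convex-concave saddle-point problems and one-dimensional root-finding problems. We treat these as solved exactly.

Anonymous (2026) derive a PPAD barrier for learners whose movement $S_T=\sum_t\|x_t-x_{t-1}\|_1$ is $O(T^{1-\delta})$ when $V_T=O(T^{1-\delta})$. Algorithm 1 is not of this kind. In fact, such learners fail regardless of their running time. The argument is elementary, and Patel (2026) uses a similar one for online convex optimization.

**Proposition 4.1.** *Let $1\le S\le T/8$. There is a $2\times2$ sequence with $V_T\le V$ on which every play with $S_T\le S$ has*

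$$\text{DynNE-Reg}_{[T]}/T\ge\Omega\big(\min\{1,\sqrt{TV}/S\}\big).$$

For $S,V=\Theta(T^{1-\delta})$ this bound is a constant. The proof is in Appendix B.

## 5 CONCLUSION

For deterministic learners who share their observations, vector feedback multiplies the optimal dynamic NE regret by $\widetilde\Theta(d^{2/5})$. Three questions remain. Can the same rate be reached without communication? Can randomization lower the exponent $2/5$? Does the upper bound extend, in every dimension, to the duality gap of the strategies actually played? Our proof bounds the duality gap only for the incumbents.

## A OMITTED PROOFS OF SECTION 3

### A.1 Proof of Proposition 3.1

Let $\mathcal Z=\mathcal X\times\mathcal Y$ and $F_B(x,y)=(By,-B^\top x)$. On $\mathcal Z$, let $\mathrm{KL}$ denote the sum of the two relative entropies, and put

$$\mathrm{prox}_p(g)=\arg\min_{u\in\mathcal Z}\{\langle g,u\rangle+\mathrm{KL}(u\|p)\}.$$

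If $z=\mathrm{prox}_p(g)$, the standard three-point inequality gives

$$\langle g,z-u\rangle\le \mathrm{KL}(u\|p)-\mathrm{KL}(u\|z)-\mathrm{KL}(z\|p)\qquad\text{for all }u\in\mathcal Z.\tag{2}$$

We also use, for $a,b\in\mathcal Z$,

$$\sum_i\frac{(a_i-b_i)^2}{\max\{a_i,b_i\}}\le2\,\mathrm{KL}(a\|b),\qquad\|(a-2b)_+\|_1\le\mathrm{KL}(a\|b),\qquad\|a-b\|_1\le2\sqrt{\mathrm{KL}(a\|b)}.\tag{3}$$

The first two hold because $s\log s-s+1$ is at least $(s-1)^2/(2\max\{s,1\})$ and at least $s-2$. The third is Pinsker's inequality.

**The algorithm.** Let $\lambda=2000\,r\sqrt{L/k}$. The state has three parts.

- *Caps* $\omega$ and *weights* $w=(w^x,w^y)$, both initially the pair of uniform distributions.
- A *center* $p\in\mathcal Z$, initially the minimizer of $\mathrm{KL}(\cdot\|\omega)$.
- Estimates $(\hat R,\hat E)$, initially zero, in the convex set $\mathcal C$ of pairs that satisfy the norm bounds in (a).

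Column $j$ of the *model* $\hat B$ equals column $j$ of $M+\hat R+\hat E$ until that column is requested. Afterwards it equals the answer to the request plus column $j$ of $\hat R$. On pairs of matrices we use the norm

$$\|(R',E')\|_w^2=\sum_{i,j}w_i^x\Big(w_j^yR_{ij}'^2+\frac{16}kE_{ij}'^2\Big).$$

Each iteration has four steps.

1. **Cap.** While some coordinate has $p_i>\omega_i$, double $\omega_i$ and replace $p$ by $\mathrm{prox}_p(e_i)$.

2. **Predict.** Query $p$ to get $g^p\approx F_B(p)$, and put $\tilde g(z)=g^p+F_{\hat B}(z-p)$. Let $z(\eta)$ solve $z=\mathrm{prox}_p(\eta\tilde g(z))$. It is the unique saddle point of a strongly convex-concave function, it is continuous in $\eta$, and $z(0)=p$. Take $\eta=1/\lambda$ if this gives $\mathrm{KL}(z(\eta)\|p)\le1/k$. Otherwise take $\eta<1/\lambda$ with $\mathrm{KL}(z(\eta)\|p)=1/k$, and call the iteration *short*. Put $z=z(\eta)$.

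3. **Test.** Query $z$ to get $g^z$. Put $\zeta=g^z-\tilde g(z)$ and $p^+=\mathrm{prox}_p(\eta g^z)$. If
$$\eta\langle\zeta,z-p^+\rangle\le\mathrm{KL}(p^+\|z)+\tfrac1{8k},\tag{4}$$
*accept* the iteration and set $p\leftarrow p^+$.

4. **Learn.** Otherwise *reject* it. Let $z'=z+\vartheta(p^+-z)$, where $\vartheta=\min\{1,1/(k\,\mathrm{KL}(p^+\|z))\}$. Replace $w$ by the coordinatewise maximum of $w,p,z,z'$. Request every column with $w_j^y>16/k$ that has not been requested yet. If there is no such column, define
$$\ell(B')=k\langle F_{B'}(z-p),z-z'\rangle,\qquad o=k\langle g^z-g^p,z-z'\rangle,$$
and project $(\hat R,\hat E)$, in the norm $\|\cdot\|_w$, onto the pairs in $\mathcal C$ whose model satisfies $\ell(\hat B)\ge o-\lambda/16$.

After $Lk$ acceptances, output the $\eta$-weighted average of the accepted points $z$. Abort and output $p$ if there have been $Lk$ rejections, if more than $Lk$ requests are needed, or if a projection set is empty. This gives the unconditional bound on the number of queries and requests.

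Step 1 takes the place of the multi-point regularizer of Karmarkar et al. (2026). It is related to the betting strategies of Dawid et al. (2011), which set aside part of their running maximum.

**Accepted iterations.** Fix $u\in\mathcal Z$. Apply (2) to $p^+$ with comparator $u$, and to $z$ with comparator $p^+$. Adding these and using (4) gives

$$\eta\langle g^z,z-u\rangle\le\mathrm{KL}(u\|p)-\mathrm{KL}(u\|p^+)-\mathrm{KL}(z\|p)+\tfrac1{8k}.$$

By (b), replacing $g^z$ by $F_B(z)$ costs at most $4rk^{-3/2}/\lambda\le1/(8k)$.

Now consider a doubling in Step 1, with $q=\mathrm{prox}_p(e_i)$. By (2), the quantity $\mathrm{KL}(u\|p)$ changes by at most $u_i-q_i-\mathrm{KL}(q\|p)$. The Gibbs variational principle gives

$$q_i+\mathrm{KL}(q\|p)\ge-\log(1-p_i+p_i/\mathrm e)\ge p_i/2.$$

This is at least half the increase in $\omega_i$. A row cap doubles at most $\log_2(2m)$ times, and a column cap at most $\log_2(2n)$ times. Initially $\mathrm{KL}(u\|p)\le\log(mn)$.

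Telescoping shows that, at any time,

$$\sum_{\text{accepted}}\Big(\eta\langle F_B(z),z-u\rangle+\mathrm{KL}(z\|p)\Big)+\frac{\|\omega\|_1-2}2\le\log(mn)+\log_2(4mn)+\frac L4\le\frac L2.\tag{5}$$

If $u$ is an equilibrium of $B$ on $\mathcal Z$, every term on the left is nonnegative. So $\|\omega\|_1\le L+2$, and at most $Lk/2$ accepted iterations are short.

If the algorithm does not abort, the accepted step sizes therefore sum to at least $Lk/(2\lambda)$. Since (5) holds for all $u$, the output has gap at most $\lambda/k=O(\sqrt L\,rk^{-3/2})$. It remains to show that the algorithm does not abort.

**The weights stay small.** At a rejection, convexity and the failure of (4) give

$$\mathrm{KL}(z'\|z)\le1/k,\qquad\eta\langle\zeta,z-z'\rangle\ge1/(8k).\tag{6}$$

By (3), we have $z\le2p+h$ and $z'\le2z+h'$ for nonnegative vectors $h,h'$ of mass at most $1/k$. Also $p\le\omega$. So throughout the first $Lk$ rejections,

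$$\|w\|_1\le4(L+2)+3L\le8L.$$

In particular, at most $Lk/2$ columns are requested.

**Rejected iterations.** When column $j$ is requested, redefine column $j$ of $R$ as the true column minus the answer. By (c), the pair $(R,E)$ stays in $\mathcal C$, and its model is always $B$. Let

$$\Psi=\|(R-\hat R,E-\hat E)\|_w^2.$$

Entries of $R-\hat R$ are at most $2r$ in absolute value, and rows of $E-\hat E$ have norm at most $2r\sqrt k$. So the initial value of $\Psi$, plus all increases caused by the growth of $w$, is at most $4r^2(8L)^2+64r^2(8L)$. The redefinitions add at most $4r^2(8L)^2$. The total is at most $576\,r^2L^2$.

Consider a rejection without requests. By (b), (3) and (6),

$$|o-\ell(B)|\le4r/k\le\lambda/16.$$

Hence $(R,E)$ lies in the projection set, which is therefore nonempty. Before the projection, (6) gives $o-\ell(\hat B)=k\langle\zeta,z-z'\rangle\ge\lambda/8$. The projection thus changes $\ell(\hat B)$ by at least $\lambda/16$.

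Let $(R',E')$ be the change in the estimates and $B'$ the change in the model. Every unrequested column has $w_j^y\le16/k$. By Cauchy–Schwarz and (3),

$$|\ell(B')|\le2\Big(\sum_{i,j}w_i^xw_j^yB_{ij}'^2\Big)^{1/2}\le2\sqrt2\,\|(R',E')\|_w.$$

By the Pythagorean inequality for projections, $\Psi$ falls by at least $\lambda^2/2048$. The number of such rejections is therefore at most $2048\cdot576\,r^2L^2/\lambda^2<Lk/2$. At most $Lk/2$ other rejections involve a request. So there are fewer than $Lk$ rejections, and the algorithm does not abort. □

### A.2 Proof of Theorem 3.2

**Schedule.** Put

$$\epsilon=k\sigma,\qquad\rho=k^{3/2}\epsilon\ge N\sigma.$$

Our goal is $\text{Abs-Reg}_{[T]}=\widetilde O(T\epsilon)$.

Every epoch has the same length $H=\Theta(k\log(mn)\log^2(2T))$, which is enough for the operations below. The incumbent is played in unused rounds, and the first incumbent is arbitrary. A *period* consists of $\lceil N/k\rceil$ epochs. For the analysis, complete the last period by repeating $A_T$. Since $N\le T$, there are $\widetilde O(T)$ rounds in total.

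Fix an epoch, and let $A$ be the matrix of its first round. That round reveals $A\hat y$ and $A^\top\hat x$ exactly. Set

$$\underline v=\min_i(A\hat y)_i,\qquad\overline v=\max_j(A^\top\hat x)_j,\qquad\gamma=\overline v-\underline v,\qquad v=v(A)\in[\underline v,\overline v].$$

Let $D$ be the sum of $\delta_t$ from the second round of this epoch through the first round of the next. Let $D'$ and $V'$ be the sums of $\delta_t$ and of $\delta_t^2$ over the current period and the two preceding ones. The *level* of the epoch is the least $\kappa\in\{1,2,4,\dots\}$ such that

$$D\le\kappa\epsilon,\qquad D'\le\kappa\rho,\qquad V'\le\kappa^2k\epsilon^2.\tag{7}$$

The learners do not know the level. It is at most $2T$, because $\sum_t\delta_t\le T\sigma$ and $V'\le T\sigma^2$.

**Lemma A.1.** $\sum_{\text{epochs}}H\kappa^2=\widetilde O(T)$.

*Proof.* Let $V''$ be the sum of $\delta_t^2$ over the rounds that define $D$. Cauchy–Schwarz gives $D^2\le HV''$ and $D'^2\le\widetilde O(N)V'$. Also $k\epsilon^2\ge N\sigma^2$. Hence

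$$\kappa^2=\widetilde O\Big(1+\frac{V''}{k\sigma^2}+\frac{V'}{N\sigma^2}\Big).$$

Summed over epochs, $V''$ totals at most $V$, and $V'$ totals at most $3\lceil N/k\rceil V$. The claim follows from $V=T\sigma^2$. □

The *cost* of round $t$ is $|x_t^\top A_ty_t-v(A_t)|$. It is at most $|x_t^\top Ay_t-v|+2D$.

**Cheap queries.** Define the known polytopes

$$\mathcal X=\{x\in\Delta_m:x^\top A\hat y\le\overline v\},\qquad\mathcal Y=\{y\in\Delta_n:\hat x^\top Ay\ge\underline v\}.$$

They contain the incumbent and all optimal strategies of $A$. To query $(x,y)\in\mathcal X\times\mathcal Y$, play $(x,\hat y)$ and then $(\hat x,y)$. Both payoffs under $A$ lie in $[\underline v,\overline v]$. So each round costs at most $\gamma+2D$, and the answers have error at most $D$.

**Anchors and probes.** These are used only when $N=n$. Every period after the first has an *anchor*, namely the incumbent of the preceding period with the smallest observed gap. We mark the quantities observed for the anchor with a circle: $A^\circ,x^\circ,\underline v^\circ,\overline v^\circ,\gamma^\circ$. Define

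$$g^\circ=A^{\circ\top}x^\circ,\qquad s_j=\overline v^\circ-g^\circ_j\ge0,\qquad a_j=\Big(k^{3/2}+\frac{s_j}{\epsilon+\gamma^\circ}\Big)^{-1}.$$

**Lemma A.2.** *Using the anchor of the current or the preceding period, column $j$ can be probed in $O(\log 2T)$ rounds, each of cost $O(\gamma+\gamma^\circ+\kappa\epsilon)$. The probe returns a vector within $\delta_{t+1}/a_j$ of $A_te_j$ in $\ell_\infty$, where $t$ and $t+1$ are its last two rounds.*

*Proof.* Let $y_a=(1-a)\hat y+ae_j$. The maximizer plays $y_a$ for $a=2^{-i}a_j$, with $i=\lceil\log_2T\rceil,\dots,1,0$.

In the first of these rounds, predict $Ay_a$ by $A\hat y$. In each later round, predict it by twice the previous feedback minus $A\hat y$. Since $1/T\le\sigma$ and $y_a=2y_{a/2}-\hat y$, each prediction has error at most $2\sigma+2D$. The minimizer plays a strategy whose predicted payoff is as close as possible to $\underline v$.

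The payoffs available against $y_a$ under $A$ form an interval. Its lower end is at most $v$. To bound its upper end, note that $\|A-A^\circ\|_{\max}\le D'$, which gives $(A^\top x^\circ)_j\ge v-s_j-2D'$. So the upper end is at least

$$x^{\circ\top}Ay_a\ge\underline v-a(s_j+2D')\ge\underline v-(\epsilon+\gamma^\circ)-2\kappa\epsilon.$$

This proves the cost bound.

Let $t$ be the round with $a=a_j$, and play the incumbent in round $t+1$. Return

$$\frac{A_ty_a-(1-a)A_{t+1}\hat y}a=A_te_j+\frac{1-a}a(A_t-A_{t+1})\hat y.\qquad\square$$

Every period after the first probes all $n$ columns with its own anchor, at most $k$ of them per epoch.

**Solving with a model.** Suppose $N=n$ and at least two periods have passed. Let $M$ be the matrix of probes from the preceding period, and use that period's anchor. The learners carry out the following construction for every power of two $\kappa\le2T$. The cost bounds above hold for all these runs. We analyze the output at the true level.

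Let

$$\mathcal Y_\kappa=\{y\in\mathcal Y:\langle g^\circ,y\rangle\ge\underline v^\circ-2\kappa\rho\}.$$

A run is skipped if this set is empty. At the true level it contains every optimal strategy $y^*$ of $A$, since $\langle g^\circ,y^*\rangle\ge v-D'\ge\underline v^\circ-2D'$.

Put $c_j=k^{-3/2}/a_j\ge1$. Every $y\in\mathcal Y_\kappa$ has $\langle s,y\rangle\le\gamma^\circ+2\kappa\rho$, and therefore

$$\langle c,y\rangle\le1+\frac{\gamma^\circ+2\kappa\rho}{k^{3/2}(\epsilon+\gamma^\circ)}\le4\kappa.$$

So the substitution $\tilde y_j=c_jy_j/(4\kappa)$, with one slack coordinate, maps $\mathcal Y_\kappa$ into $\Delta_{n+1}$. Let $B$ have columns $(4\kappa/c_j)Ae_j$ and one zero column, so that $B\tilde y=Ay$. Rescale $M$ and all answers in the same way.

Apply Proposition 3.1 with $r=8\kappa^2\rho$. Queries are answered by cheap queries, and requests by new probes. The hypotheses follow from (7).

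- **(a)** Let $t_j$ be the round $t$ of Lemma A.2 for column $j$ of $M$. The difference between $A$ and $A_{t_j}$ contributes entries of size at most $4\kappa D'\le r$. The remaining error in column $j$ is at most $4\kappa k^{3/2}\delta_{t_j+1}$. Its rows have norm at most $4\kappa k^{3/2}\sqrt{V'}\le r\sqrt k$.
- **(b)** Query errors are at most $4\kappa D\le rk^{-3/2}$.
- **(c)** Request errors are at most $4\kappa(D+k^{3/2}D)\le r$.

The restricted sets contain optimal strategies of $A$. So for some $\epsilon'=\widetilde O(\kappa^2\epsilon)$, the output $(x',y')$ satisfies

$$\max_{y\in\mathcal Y_\kappa}x'^\top Ay\le v+\epsilon',\qquad\min_{x\in\mathcal X}x^\top Ay'\ge v-\epsilon'.\tag{8}$$

**Solving without a model.** In all other epochs, apply Proposition 3.1 to $A$ on $\mathcal X\times\mathcal Y$, again for every power of two $\kappa\le2T$. Use $M=0$ and $r=1+\kappa\rho$, and answer requests with the zero vector. At the true level, (8) holds with $\mathcal Y_\kappa=\mathcal Y$ and $\epsilon'=\widetilde O(k^{-3/2}+\kappa\epsilon)$.

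**Returning to the full game.** Consider the three vectors

$$A^\top x',\qquad A^\top\hat x,\qquad g^\circ+\kappa\rho\mathbf 1,$$

omitting the last if there is no model. Every $y\in\Delta_n$ has inner product at most $v+\epsilon'$ with one of them:

- If $y\in\mathcal Y_\kappa$, the first works by (8).
- If $y\notin\mathcal Y$, the second gives less than $\underline v$.
- Otherwise, the third gives less than $\underline v^\circ-\kappa\rho\le v$.

By the minimax theorem, some convex combination of the three vectors has all entries at most $v+\epsilon'$. The third vector is entrywise at least $A^\top x^\circ$.

The learners query $(x',y')$, which reveals the first vector to within $D$. A linear program then gives a mixture $x$ of $x',\hat x,x^\circ$ with

$$\max_j(A^\top x)_j\le v+\epsilon'+2D.$$

Symmetrically, they find a mixture $y$ of $y'$ and $\hat y$ with $\min_i(Ay)_i\ge v-\epsilon'-2D$.

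Each run thus produces one candidate for each player. A candidate $x\notin\mathcal X$ has $\max_j(A^\top x)_j>\overline v$, so it is worse than $\hat x$ and is discarded. The remaining candidates and $\hat x$ are queried. The one with the smallest observed maximum becomes the new $\hat x$. The new $\hat y$ is chosen symmetrically. The gap observed at the start of the next epoch is then at most $2\epsilon'+O(D)$.

**Summation.** We first bound the term $k^{-3/2}$ from epochs without a model. If $N<n$, then $\rho\ge1$, so $k^{-3/2}\le\epsilon$. If $N=n$, the term occurs in only two periods and contributes $\widetilde O(Nk^{-3/2})=\widetilde O(k)$. The first epoch contributes $2H=\widetilde O(k)$.

Since $T\sigma\ge1$, we have $k\le T\epsilon$. Lemma A.1 now gives

$$\sum_{\text{epochs}}H\gamma=\widetilde O(T\epsilon).$$

Each anchor is used for two periods, and its gap is at most the average of $\gamma$ over the period in which it was observed. So the same bound holds for the sum of $H\gamma^\circ$.

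Every round costs $O(\gamma+\gamma^\circ+\kappa\epsilon)$. Therefore $\text{Abs-Reg}_{[T]}=\widetilde O(T\epsilon)=\widetilde O(Td^{2/5}\sigma)$. □

### A.3 Proof of Theorem 3.3

In this section let $N=\lfloor d/2\rfloor$.

Suppose first that $N$ is below an absolute constant. Use identical columns. In each round, give payoff $0$ to the row that the minimizer is about to play with the least probability, and payoff $\sigma$ to all other rows. The regret is at least $\sigma/2$ per round, which suffices.

From now on $N$ is large. Set

$$k=4\lceil N^{2/5}\rceil,\qquad J=\Big\lfloor\frac N{13k\log_2(2N)}\Big\rfloor\ge1,\qquad\Lambda=2\sqrt{\log N}.$$

**Signed games.** Label $2N$ actions of each player by $\pm e_1,\dots,\pm e_N\in\mathbb R^N$, and label all other actions by $0$. A mixed strategy then induces a point of the unit $\ell_1$ ball, and every such point arises. We write these points as $\mathbf x$ and $\mathbf y$ and use payoffs

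$$\mathbf x^\top G_t\mathbf y-\langle b_t,\mathbf x\rangle.$$

The feedback is determined by $G_t\mathbf y$, $G_t^\top\mathbf x$, $b_t$ and the strategies played. The value is at most $0$, because the minimizer may choose $\mathbf x=0$. It equals $0$ if $G_t\mathbf y=b_t$ has a solution with $\|\mathbf y\|_1\le1$.

The following lemma supplies fresh actions on which all earlier queries can be cancelled. Its determinant potential is in the spirit of online row sampling (Cohen et al., 2016).

**Lemma A.3.** *Suppose at most $5kJ$ constraint vectors in $\mathbb R^N$ and at most $J$ demands arrive online, in any order. Each demand can be answered with a set $S\subseteq[N]$ of size $8k$ and a linear map $U:\mathbb R^S\to\mathbb R^N$ such that:*

1. *$Uu$ agrees with $u$ on $S$;*
2. *$Uu$ is orthogonal to all constraints received so far;*
3. *$\|U\|_F^2\le16k$;*
4. *every vector in the range of an earlier map vanishes on $S$.*

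*Proof.* Let the $q$ rows of $Q$ form an orthonormal basis for the span of the constraints. For $Z\subseteq[N]$, let $Q_Z$ consist of the columns in $Z$. By the Cauchy–Binet formula,

$$\Phi(Z):=\det(Q_ZQ_Z^\top)=\sum_{I\subseteq Z,\ |I|=q}\det(Q_I)^2\in[0,1],$$

where $\Phi\equiv1$ if $q=0$. We maintain a set $Z$ of used coordinates, initially empty, and track

$$\Xi=\max_{Z'\supseteq Z}2^{-|Z'|}\Phi(Z').$$

Initially $\Xi=1$. Since $\Phi$ is monotone, adding $8k$ coordinates to $Z$ divides $\Xi$ by at most $2^{8k}$.

We claim that a new constraint divides $\Xi$ by at most $2N$. If it lies in the current span, nothing changes. Otherwise, let $Q'$ be $Q$ with one more orthonormal row, and define $\Phi'$ from $Q'$. For $|I|=q$, take a unit vector $\xi\in\mathbb R^{q+1}$ orthogonal to the columns of $Q'_I$. Then

$$\sum_{i\notin I}\det(Q'_{I\cup\{i\}})^2=\det(Q_I'^\top Q'_I)\sum_i\langle\xi,Q'_i\rangle^2=\det(Q_I'^\top Q'_I)\ge\det(Q_I)^2.$$

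Summing over $I\subseteq Z'$ gives $\sum_{i=1}^N\Phi'(Z'\cup\{i\})\ge\Phi(Z')$. This proves the claim.

On a demand, first replace $Z$ by a set attaining $\Xi$, which leaves $\Xi$ unchanged. Our lower bound on $\Xi$ gives $\Phi(Z)>0$ and

$$|Z|\le8k(J-1)+5kJ\log_2(2N)\le N-8k.$$

Choose any $S$ of size $8k$ outside $Z$. For $i\in S$, the maximality of $Z$ gives

$$1+Q_i^\top(Q_ZQ_Z^\top)^{-1}Q_i=\Phi(Z\cup\{i\})/\Phi(Z)\le2.$$

Let $Ue_i$ equal $1$ at coordinate $i$, equal $-Q_Z^\top(Q_ZQ_Z^\top)^{-1}Q_i$ on $Z$, and vanish elsewhere. Then $QUe_i=0$ and $\|Ue_i\|_2^2\le2$. Finally, add $S$ to $Z$. All four properties follow. □

**The two sequences.** A *period* has $3kJ$ rounds and its own matrix $G=\beta\sum_{a=1}^JC_a$. The scale $\beta$ is fixed in advance and specified below. Let $h_s=\min\{1,4s/k,4(k-s)/k\}$. In the first sequence, a period has three parts:

- For $kJ$ rounds, $G_t$ rises linearly from $0$ to $G$, and $b_t=0$.
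- Then come $J$ epochs of $k$ rounds. In round $s$ of epoch $a$, we set $G_t=G$ and $b_t=h_sb^{(a)}$.
- For $kJ$ rounds, $G_t$ falls linearly to $0$, and $b_t=0$.

The second sequence is the same, except that $G_t=G+h_sP_a$ in round $s$ of epoch $a$.

Since $T\ge1/\sigma\ge3kJ$, complete periods cover at least half of the rounds. Both sequences are zero after the last complete period.

We construct the matrices by simulating the learners, defining their play arbitrarily on impossible feedback. Each period uses two new copies of Lemma A.3, one for each player. During the rise we return zero feedback, and we submit every $\mathbf x_t$ and $\mathbf y_t$ as a constraint.

**One epoch.** Demand $(S,U)$ for the minimizer and $(S',U')$ for the maximizer. We choose $u_0,\dots,u_{k+1}\in\mathbb R^S$ and $w_1,\dots,w_{k+1}\in\mathbb R^{S'}$, and write $\tilde u_l=Uu_l$ and $\tilde w_l=U'w_l$. The order is as follows:

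- $u_0$ is chosen before the epoch begins.
- $w_s$ and then $u_s$ are chosen once the learners have fixed their strategies for round $s$.
- $w_{k+1}$ and then $u_{k+1}$ are chosen after round $k$.

Let $U_i$ denote row $i$ of $U$. Each $u_l$ must meet three linear conditions:

- It is orthogonal to the earlier $u$'s of this epoch.
- $\tilde u_l$ is orthogonal to every $\mathbf x$ fixed so far in this epoch.
- $\tilde u_l$ vanishes at every coordinate $i$ with $\|U_i\|_2^2>8$.

These are at most $(k+1)+k+2k$ equations, so they leave a subspace of dimension at least $3k$. With positive probability, a standard Gaussian vector in this subspace satisfies

$$\|u_l\|_2^2\ge k\qquad\text{and}\qquad|\tilde u_l(i)|\le\Lambda\|U_i\|_2\ \text{ for all }i.\tag{9}$$

Fix such a vector and multiply it by a new uniformly random sign. The $w_l$ are chosen in the same way.

With $\theta=k^{-1/2}$, define

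$$C_a=\theta\,\tilde u_0\tilde w_1^\top+\sum_{l=1}^{k-1}\tilde u_l(\tilde w_{l+1}-\tilde w_l)^\top+\tilde u_k(\theta\tilde w_{k+1}-\tilde w_k)^\top,$$

$$b^{(a)}=\frac\beta{4k}\tilde u_0,\qquad P_a=-\frac\beta k\tilde u_{k+1}\tilde w_{k+1}^\top.$$

Define also two vectors, supported on $S$ and $S'$ respectively:

$$\mu=\frac{u_0}{\|u_0\|_2^2}+\theta\sum_{l=1}^k\frac{u_l}{\|u_l\|_2^2}+\frac{u_{k+1}}{\|u_{k+1}\|_2^2},\qquad\nu=\sum_{l=1}^k\frac{w_l}{\|w_l\|_2^2}+\frac{\sqrt k\,w_{k+1}}{\|w_{k+1}\|_2^2}.$$

The *load* of coordinate $i$ is the sum of $\|U_i\|_2^2$ over the maps used so far in the period. After the epoch, submit the following constraints for the minimizer: its $k$ strategies, the vector $\mu$, and $e_i$ for every $i$ whose load has just exceeded $8$. Do the same for the maximizer, with $\nu$ in place of $\mu$.

The total load is at most $16kJ$, so at most $2kJ$ coordinate vectors are ever submitted. Each copy of the lemma therefore receives at most $kJ+kJ+J+2kJ\le5kJ$ constraints, as required.

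**The simulation is consistent.** By property 2, $G$ annihilates the strategies played during the rise. For the same reason, $C_a$ annihilates the strategies played in earlier epochs.

In round $s$ of epoch $a$, the current strategies are orthogonal to $\tilde u_l$ and $\tilde w_l$ for all $l\ge s$. So $C_a\mathbf y$ and $C_a^\top\mathbf x$ involve only vectors of index at most $s$, which have already been chosen. The feedback of the first sequence can therefore be computed when it is needed.

Finally, $P_a$ annihilates, on both sides, all strategies played in epoch $a$. Hence the two sequences produce the same feedback, the same play and the same realized payoffs.

**Entries and variation.** By (9), all entries of the $\tilde u_l$ and $\tilde w_l$ are at most $\sqrt8\,\Lambda$ in absolute value. Coordinate $i$ can be nonzero in an epoch only if its previous load is at most $8$ and $\|U_i\|_2^2\le8$. Summing over the whole period gives

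$$\sum\tilde u_l(i)^2\le16(k+2)\Lambda^2.$$

Each rank-one term of $C_a$ is a product of two consecutively chosen vectors, and it carries the new random sign of the later one. So every entry of $\sum_aC_a$ is a martingale whose increments are random signs times predictable coefficients. Each $\tilde u_l$ occurs in at most two terms, so the squares of the coefficients always sum to $O(k\Lambda^4)$.

The Azuma–Hoeffding inequality and a union bound over the $N^2$ entries give a choice of signs with

$$\Big\|\sum_aC_a\Big\|_{\max}\le C_0\sqrt k\,\Lambda^3,$$

where $C_0$ is an absolute constant. Fix these signs, one period after another. For a small absolute constant $c>0$, take

$$\rho=\frac{cN\sigma}{\log N},\qquad\beta=\frac\rho{C_0\sqrt k\,\Lambda^3}.$$

Then $\|G\|_{\max}\le\rho$, and the entries of $P_a$ and $b^{(a)}$ are $O(\beta\Lambda^2/k)=O(\rho k^{-3/2})$. Since $N\sigma\le1$, all payoffs lie in $[-1,1]$.

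During a rise or a fall, payoffs move by at most $\rho/(kJ)=O(c\sigma)$ per round. During an epoch they move by $O(\rho k^{-5/2})=O(c\sigma)$ per round. So for small $c$, both sequences satisfy $\delta_t\le\sigma$.

**The values differ.** Fix epoch $a$. Every other $C_{a'}$ satisfies $C_{a'}\nu=0$ and $C_{a'}^\top\mu=0$. For earlier epochs this is property 4. For later epochs it holds because $\mu$ and $\nu$ were submitted as constraints.

Property 1 and the orthogonality within the epoch then give

$$G\nu=\beta\theta\,\tilde u_0,\qquad G^\top\mu=\frac\beta k\tilde w_{k+1},\qquad(G+P_a)^\top\mu=0,\qquad\langle\tilde u_0,\mu\rangle=1.$$

By (9), $\|\nu\|_2^2\le2$ and $\|\mu\|_2^2\le3/k$. Both vectors have at most $8k$ nonzero entries, so $\|\nu\|_1\le4\sqrt k$ and $\|\mu\|_1\le5$.

In the first sequence, $\mathbf y=h_s\nu/(4\sqrt k)$ solves $G\mathbf y=h_sb^{(a)}$. Outside the epochs $b_t=0$. So the value is $0$ in every round.

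In the second sequence, the value is always at most $0$. Whenever $h_s=1$, the strategy $\mathbf x=\mu/5$ shows that it is at most $-\beta/(20k)$. This happens in at least $T/12$ rounds.

The realized payoffs of the two sequences agree. By the triangle inequality, their dynamic NE regrets sum to at least

$$\frac T{12}\cdot\frac\beta{20k}=\Omega\Big(\frac{T\rho}{k^{3/2}\Lambda^3}\Big)=\Omega\Big(\frac{T\,N^{2/5}\sigma}{\log^{5/2}N}\Big).$$

One of the two sequences therefore satisfies the theorem. □

## B OMITTED PROOFS OF SECTION 4

*Proof of Proposition 4.1.* Let $\ell=\lfloor T/(4S)\rfloor$, so that $2\le\ell\le T/4$ and $\ell\ge T/(8S)$. Put $h=\min\{1,\sigma\ell/\pi\}$ and

$$c_t=h\sin(\pi t/\ell),\qquad A_t=c_t\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

Then $\delta_t\le\sigma$. If $p_t$ is the probability of the first row, the regret in round $t$ is $r_t=|c_t|+c_t(2p_t-1)\ge0$. Since $c_{t+\ell}=-c_t$,

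$$r_t+r_{t+\ell}\ge2|c_t|-2h|p_t-p_{t+\ell}|.$$

Sum this over $t\le T-\ell$. Any $\ell$ consecutive values of $|c_t|$ sum to at least $h\ell/2$, so $\sum_{t\le T-\ell}|c_t|\ge hT/4$. Also $\sum_t|p_t-p_{t+\ell}|\le\ell S/2\le T/8$. Therefore

$$\sum_tr_t\ge\frac{hT}8\ge\frac T8\min\Big\{1,\frac{\sqrt{TV}}{8\pi S}\Big\}.\qquad\square$$
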